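\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gc}{\mathrm{Gc}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\tW}{\widetilde{\Omega}}

\title{Bilevel Optimizers Do Not Benefit from Loops:\\
Tight Gradient and Matrix-Vector Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Between two outer updates, a gradient-based bilevel optimizer spends $N$ steps on the inner problem and $Q$ steps on a linear system. Ji, Liu, Liang and Ying compared upper bounds for different $N$ and $Q$ and concluded that long loops improve efficiency. We determine the actual worst-case complexity and reach the opposite conclusion. For inner condition number $\kappa$, approximate implicit differentiation (AID) needs $\tT(\kappa^3(1+\kappa/N+\kappa/Q)\epsilon^{-1})$ outer iterations. Moreover, on one fixed problem, every schedule of loops with polynomially bounded stepsizes needs $\tW(\kappa^4\epsilon^{-1})$ inner gradient steps and, separately, $\tW(\kappa^4\epsilon^{-1})$ matrix-vector products. This includes iterative differentiation (ITD) and schedules tuned with full knowledge of the problem. AID without loops attains both bounds. The gradient bound extends to every randomized outer optimizer that faces a gradient descent inner solver, even if it sees derivatives of all orders. In that model we show that the logarithmic saving left open by the bound is achievable, up to $\ln\ln$ factors. Finally, for inner problems given by a general contraction, AID without loops is optimal among all deterministic algorithms, in both complexity measures and up to constant factors.
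\end{abstract}

\section{Introduction}
Bilevel optimization underlies hyperparameter optimization, meta-learning and the training of implicit models. We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y}g(x,y),
\end{equation}
where $g(x,\cdot)$ is strongly convex with condition number $\kappa$ and $\Phi$ may be nonconvex. The goal is a point with $\|\nabla\Phi(x)\|^2\le\epsilon$. Cost is measured by the number $\Gc(\epsilon)$ of gradient evaluations and the number $\MV(\epsilon)$ of Jacobian- and Hessian-vector products.

The two standard methods are AID-BiO and ITD-BiO \cite{GW,Grazzi,JYL}. Before each update of $x$, they run $N$ steps of gradient descent (GD) on $g$ and $Q$ steps of a linear recursion for an adjoint vector. Ji, Liu, Liang and Ying \cite{JLLY} asked whether these steps should form long loops. They analyzed the four implementations of AID-BiO in which each of $N$ and $Q$ is either constant or of order $\kappa\ln\kappa$, and their bounds favor both loops (Table~\ref{tab}). Later work lowered the bound for the No-loop scheme from $\kappa^6\epsilon^{-1}$ to $\kappa^5\epsilon^{-1}$ \cite{Zhou}, and obtained $\kappa^4\epsilon^{-1}$ for a related single-loop method with projections and an accurate inner initialization \cite{YWL}.

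Upper bounds alone cannot rank algorithms. The best lower bound we know of is $\Omega(\kappa^{5/2}\epsilon^{-1})$ \cite{CJZ}. It does not distinguish between implementations, or between $\Gc$ and $\MV$. It therefore leaves open whether some choice of loops, perhaps an adaptive one, is polynomially better than all those analyzed so far.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case complexities. Every entry is to be multiplied by $\epsilon^{-1}$, and tildes hide factors of $\ln(\kappa/\epsilon)$. A loop has length $\Theta(\kappa\ln\kappa)$. The last row concerns contractive inner problems.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|c|}\hline
&\multicolumn{2}{c|}{Ji et al.\ \cite{JLLY}}&\multicolumn{2}{c|}{This paper}\\
\textbf{Algorithms}&$\MV$&$\Gc$&$\MV$&$\Gc$\\\hline
$N$-$Q$-loop AID&$\tO(\kappa^4)$&$\tO(\kappa^4)$&$\tT(\kappa^4)$&$\tT(\kappa^4)$\\
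$N$-loop AID&$\tO(\kappa^4)$&$\tO(\kappa^5)$&$\tT(\kappa^4)$&$\tT(\kappa^5)$\\
$Q$-loop AID&$\tO(\kappa^6)$&$\tO(\kappa^5)$&$\tT(\kappa^5)$&$\tT(\kappa^4)$\\
No-loop AID&$\tO(\kappa^6)$&$\tO(\kappa^6)$&$\tT(\kappa^4)$&$\tT(\kappa^4)$\\\hline
Every loop schedule, AID or ITD&--&--&$\tW(\kappa^4)$&$\tW(\kappa^4)$\\\hline
Best deterministic algorithm (contractive)&--&--&$\Theta(\kappa^4)$&$\Theta(\kappa^4)$\\\hline
\end{tabular}
\end{table}

\begin{itemize}
\item Our first contribution settles this question. We determine the complexity of AID-BiO for every pair $(N,Q)$, up to one logarithm. We also show that no schedule of loops improves on the No-loop scheme by more than a logarithm in either measure (Theorems~\ref{th:upper} and~\ref{th:sched}). A single long loop is provably worse than none, by a factor $\tW(\kappa)$ in one of the two measures.
\end{itemize}

One may suspect that this conclusion comes from the simple outer update or from the particular hypergradient estimators. We remove these restrictions in two ways.

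\begin{itemize}
\item Our second contribution keeps only the GD inner solver. The outer optimizer is an arbitrary randomized algorithm with polynomially bounded iterates, and it may solve linear systems for free. The optimal number of inner steps is then of order $\kappa^4\epsilon^{-1}/\cL$, where $\cL=\min\{\sqrt\kappa,\ln(\kappa/\epsilon)\}$, up to a factor $\ln^2\cL$ (Theorems~\ref{th:leader} and~\ref{th:steer}). The gain $\cL$ is obtained by overshooting $x$ so as to steer the inner solver.

\item Our third contribution allows all deterministic algorithms. When the inner update is a general contraction, as in \cite{Grazzi,DEQ}, the optimal values of $\Gc$ and $\MV$ are both $\Theta(\kappa^4\epsilon^{-1})$. Neither can be reduced by spending more of the other, and No-loop AID-BiO attains both (Theorem~\ref{th:contr}).
\end{itemize}

The main technical difficulty is that $\Phi$ attains its worst smoothness $\kappa^3$ only through the third derivatives of $g$. Quadratic inner problems, as used in \cite{CJZ}, give only $\kappa^2$. Inserting a standard nonconvex chain into $g$ destroys the Lipschitz continuity of its Hessian. We construct a new chain that finds its active link by a smooth binary search. It splits into pieces that each have a single length scale, and these can be inserted into $g$ one scale at a time. We then make every link wait for one inner solve and one adjoint solve.

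\section{Algorithms}
\subsection{AID-based Bilevel Optimization}
Write the inner optimality condition as $G(x,y^*(x))=0$, where $G=\nabla_yg$, and let $G_x,G_y$ be the partial Jacobians of $G$. With all derivatives evaluated at $(x,y^*(x))$,
\[
\nabla\Phi(x)=\nabla_xf-G_x^\top v^*(x),\qquad v^*(x)=G_y^{-\top}\nabla_yf .
\]
AID-BiO \cite[Algorithm 1]{JLLY} starts from $x_0=0$, $y_{-1}=0$, $v_{-1}=0$. Iteration $k\ge0$ has three parts.
\begin{enumerate}
\item Starting from $y_{k-1}$, apply $y\leftarrow y-\alpha G(x_k,y)$ a total of $N$ times to obtain $y_k$.
\item Starting from $v_{k-1}$, apply $v\leftarrow v-\eta(G_y(x_k,y_k)^\top v-\nabla_yf(x_k,y_k))$ a total of $Q$ times to obtain $v_k$.
\item Set $d_k=\nabla_xf(x_k,y_k)-G_x(x_k,y_k)^\top v_k$ and $x_{k+1}=x_k-\beta d_k$.
\end{enumerate}
The No-loop scheme has $N=Q=1$.

\subsection{General Loop Schedules}
Our first lower bound allows these three kinds of update in any order.

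\begin{definition}\label{def:sched}
Let $W\ge1$. A \emph{$W$-schedule} starts from $x=0$, $y=0$, $v=0$ and performs any sequence of the following operations, where $x,y,v$ denote any previously generated vectors.
\begin{itemize}
\item An \emph{inner step} generates $y-\alpha\nabla_yg(x,y)$, with $\alpha\in[0,2/L]$.
\item An \emph{adjoint step} generates $(I-\eta\nabla_y^2g(x,y))v+\theta\nabla_yf(x,y)$, with $\eta\in[0,2/L]$ and $\theta\in\R$.
\item An \emph{outer step} generates any $x^+$ such that $|x_j^+|\le W\max_d|d_j|$ for every coordinate $j$. The maximum is over all available vectors $d=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v$.
\end{itemize}
All generated vectors $x$ and $v$ must have norm at most $W$.
\end{definition}

Here $L$ is the smoothness constant of $g$, so the whole stable range of GD stepsizes is allowed. All choices may be random and may depend on the problem in any way. Our bounds depend on $W$ only through $\ln W$.

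The outer step permits every linear combination of the vectors $d$ whose coefficients have absolute sum at most $W$. It thus covers outer momentum, and it also covers coordinatewise stepsizes. AID-BiO uses $\theta=\eta$. The backward pass of ITD-BiO consists of one adjoint step from $v=0$ with $\theta=1$, followed by $N-1$ adjoint steps with $\theta=0$. Cold starts, Neumann series and truncated backpropagation fit the definition as well.

\section{Definitions and Assumptions}
\begin{assum}\label{as:f}
The gradient $\nabla f$ is $L$-Lipschitz, and $\|\nabla_yf(x,y^*(x))\|\le M$ for all $x$. Moreover, $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le R$.
\end{assum}
\begin{assum}\label{as:g}
The function $g(x,\cdot)$ is $\mu$-strongly convex, $\nabla g$ is $L$-Lipschitz, and $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz.
\end{assum}
These are the assumptions of \cite{JLLY}, and we denote the resulting class by $\cS$. Let $\kappa=L/\mu$. In fixed-point models the map $G$ need not be a gradient, which leads to a weaker assumption.
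\begin{assum}\label{as:G}
The point $y^*(x)$ solves $G(x,y)=0$, where $\|I-G_y/L\|\le1-1/\kappa$ and $\|G_x\|\le L$ everywhere, and $G_x$ and $G_y$ are $\rho$-Lipschitz.
\end{assum}
Assumptions~\ref{as:f} and~\ref{as:G} define the \emph{contractive class} $\cC\supset\cS$. We call $x$ \emph{$\epsilon$-stationary} if $\|\nabla\Phi(x)\|^2\le\epsilon$, and we write
\[
\Lambda=L+\frac{\rho M}{\mu},\qquad L_\Phi=4\kappa^2\Lambda,\qquad
\cL_W=\min\Big\{\sqrt\kappa,\ \ln\frac{\kappa W}{\epsilon}\Big\}.
\]
As in \cite{JLLY}, asymptotic notation treats $L,\rho,M,\Delta,R$ as fixed positive constants, so that $L_\Phi=\Theta(\kappa^3)$. Theorems~\ref{th:sched}--\ref{th:contr} and Corollary~\ref{co:lower} assume that $\kappa\ge256$ and $\epsilon\le c_0\kappa^{-2}$, where $c_0>0$ depends only on these constants.

\section{Convergence Analysis of AID-BiO and ITD-BiO}
\subsection{Convergence Rate and Computational Complexity}
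We begin with one upper bound for all loop sizes. It requires no projection and no accurate initialization.

\begin{theorem}\label{th:upper}
Consider a problem in $\cC$ and any $N,Q\ge1$. Let $\tau=1+\kappa/N+\kappa/Q$, $\alpha=\eta=1/L$ and $\beta=1/(\tau L_\Phi)$. Then AID-BiO satisfies
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{\tau(2L_\Phi\Delta+C_0)}{K},
\]
where $C_0=4\Lambda^2R^2+4\kappa^2(2M+LR)(M+\Lambda R)=O(\kappa^3)$.
\end{theorem}
Since $\Gc=K(N+2)$ and $\MV=K(Q+1)$, the upper bounds of Table~\ref{tab} follow.
\begin{corollary}[No-loop]\label{co:noloop}
No-loop AID-BiO has $\Gc(\epsilon)=O(\kappa^4\epsilon^{-1})$ and $\MV(\epsilon)=O(\kappa^4\epsilon^{-1})$ on $\cC$.
\end{corollary}

The next theorem bounds each kind of operation from below, however many operations of the other kinds are used.

\begin{theorem}[Lower bound]\label{th:sched}
There is a problem in $\cS$ with the following property. For every $W\ge1$, every $W$-schedule that generates an $\epsilon$-stationary point performs
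\[
\Omega\Big(\frac{\kappa^4}{\epsilon\,\cL_W}\Big)\text{ inner steps},\qquad
\Omega\Big(\frac{\kappa^4}{\epsilon\,\cL_W}\Big)\text{ adjoint steps},\qquad
\Omega\Big(\frac{\kappa^3}{\epsilon}\Big)\text{ outer steps}.
\]
\end{theorem}

\begin{corollary}[All implementations]\label{co:lower}
Run AID-BiO or ITD-BiO on this problem with arbitrary, possibly varying, loop sizes. Let the inner and adjoint stepsizes lie in $[0,2/L]$, and let the outer stepsizes be bounded by a fixed polynomial in $\kappa/\epsilon$. Then $\Gc(\epsilon)$ and $\MV(\epsilon)$ are both $\Omega(\kappa^4\epsilon^{-1}/\ln(\kappa/\epsilon))$. For fixed $N$ and $Q$, the number of iterations of AID-BiO is
\[
\Omega\Big(\frac{\kappa^3}{\epsilon}\Big(1+\frac{\kappa/N+\kappa/Q}{\ln(\kappa/\epsilon)}\Big)\Big).
\]
\end{corollary}

\subsection{Comparison among Implementations}
\noindent\textbf{Impact of one loop.} Up to a logarithm, the number of outer iterations depends only on $\min\{N,Q\}$. Lengthening one loop therefore multiplies its cost and saves essentially nothing. In particular, the gradient complexity $\tO(\kappa^5\epsilon^{-1})$ found in \cite{JLLY} for the $N$-loop scheme is tight, and No-loop improves on it by a factor $\tW(\kappa)$.

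\medskip\noindent\textbf{Impact of both loops.} All choices $1\le N=Q\le\kappa$ have the same total complexity, up to a logarithm. Longer loops do reduce the number of outer updates. They can thus save running time when an outer update has a large overhead, and they may help on particular problems. Our statements concern the worst-case values of $\Gc$ and $\MV$.

\medskip\noindent\textbf{ITD-BiO.} Ji et al.\ \cite{JLLY} showed that ITD-BiO needs long loops to converge and then has complexity $\tO(\kappa^4\epsilon^{-1})$. Corollary~\ref{co:lower} shows that this bound is tight, even if the unrolling depth is chosen adaptively.

\section{Optimality beyond AID-BiO and ITD-BiO}
\subsection{Arbitrary Outer Optimizers}
We now keep only the inner solver. A \emph{$W$-leader} is any randomized algorithm that interacts with the problem as follows. Let $y_0=0$. In round $t\ge1$ it chooses a point $x_t$ with $\|x_t\|\le W$, an earlier iterate $\bar y\in\{y_0,\dots,y_{t-1}\}$, and numbers $\alpha\in[0,2/L]$ and $|\theta|\le1/\kappa$. The next iterate is
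\begin{equation}\label{eq:follower}
y_t=\bar y-\alpha\nabla_y(g+\theta f)(x_t,\bar y).
\end{equation}
For every iterate $y_s$ generated so far, the leader knows the values and all existing derivatives of $f$ and $g$ at $(x,y_s)$, for all $x$. It can therefore solve the linear system exactly. The parameter $\theta$ covers the GD inner loops of penalty methods \cite{Kwon,CMZ}.

\begin{theorem}[Lower bound]\label{th:leader}
For every $W$-leader there is a problem in $\cS$ on which, with probability at least $9/10$, none of the first $\Omega(\kappa^4\epsilon^{-1}/\cL_W)$ points $x_t$ is $\epsilon$-stationary.
\end{theorem}

The factor $\cL_W$ reflects a real effect. By playing points far from the one it is interested in, the leader can make plain GD converge faster.

\begin{theorem}\label{th:steer}
For some $W=O(\epsilon^{-1/2})$, there is a deterministic $W$-leader that finds an $\epsilon$-stationary point of every problem in $\cS$ within
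\[
O\Big(\frac{\kappa^4}{\epsilon}\cdot\frac{\ln^2\cL_W}{\cL_W}\Big)
\]
rounds. It always uses $\bar y=y_{t-1}$, $\alpha=1/L$ and $\theta=0$.
\end{theorem}

Some restriction on the inner solver is necessary in Theorems~\ref{th:sched} and~\ref{th:leader}, because Nesterov acceleration of the inner solver gives $\tO(\kappa^{7/2}\epsilon^{-1})$ on $\cS$ \cite{CJZ}. When $1/\epsilon$ is polynomial in $\kappa$, Theorem~\ref{th:leader} shows that no change to the rest of the algorithm can substitute for this acceleration.

\subsection{Arbitrary Algorithms for Contractive Problems}
Acceleration relies on the symmetry of $G_y$. On the class $\cC$ no restriction on the inner solver is needed. A \emph{forward call} returns $G(x,y)$, and an \emph{adjoint call} returns $G_x(x,y)^\top v$ and $G_y(x,y)^\top v$. The arguments $x,y,v$ are arbitrary. These are the operations counted by $\Gc$ and $\MV$, respectively.

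\begin{theorem}[Lower bound]\label{th:contr}
Suppose that a deterministic algorithm finds an $\epsilon$-stationary point of every problem in $\cC$ using at most $T_1$ forward calls, $T_2$ adjoint calls and $T_3$ evaluations of $(f,\nabla f)$, where $T_1,T_2,T_3$ are finite and independent of the dimension. Then, for an absolute constant $c_1>0$,
\[
\min\{T_1,T_2\}\ge c_1\,\kappa L_\Phi\Delta/\epsilon=\Omega(\kappa^4\epsilon^{-1}).
\]
\end{theorem}
By Corollary~\ref{co:noloop}, No-loop AID-BiO with constant stepsizes is thus optimal on $\cC$ in both measures simultaneously.

\section{Conclusion}
We have determined how the worst-case complexity of AID-BiO and ITD-BiO depends on their loops. For strongly convex inner problems solved by GD, loops improve neither $\Gc$ nor $\MV$ by more than a logarithm. For contractive inner problems, no deterministic algorithm improves on the No-loop scheme by more than a constant. It remains open whether the logarithm in Corollary~\ref{co:lower} can be removed for constant stepsizes, and whether Theorem~\ref{th:contr} extends to all randomized algorithms.

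\appendix
\bigskip\noindent{\Large\bf Supplementary Materials}

\section{Expanded Related Work}
\noindent\textbf{Upper bounds.} Double-loop methods with GD inner solvers reach $\tO(\kappa^4\epsilon^{-1})$ \cite{JYL,AM,CMZ}. Single-loop methods are analyzed in \cite{JLLY,SOBA,Zhou,YWL}. The exponent $4$ for a single-loop method is due to Ying, Wu and Liao \cite{YWL}, who project the adjoint variable and start from an accurate inner solution. Theorem~\ref{th:upper} obtains it for unmodified AID-BiO, and treats all $(N,Q)$ and the class $\cC$. Its proof uses recursions for unsquared errors, as do Zhou et al.\ \cite{Zhou}, who also determined the nonvanishing error of No-loop ITD-BiO. Our main results are Theorems~\ref{th:sched}--\ref{th:contr}.

\medskip\noindent\textbf{Lower bounds.} The closest work is that of Chen, Ji and Zhang \cite{CJZ}. Their bound $\Omega(\kappa^{5/2}\epsilon^{-1})$ holds on $\cS$ for all deterministic first-order methods, including accelerated ones. We take from them the ideas of nesting inner chains within an outer chain and of letting $y^*$ amplify $x$. Zero-chains, resisting oracles and random rotations come from \cite{NY,WS,CDHS}. Shift operators are standard hard instances for fixed-point iterations; see \cite{PR}. Our scale-by-scale cutoff follows the idea of Whitney's extension theorem \cite{Wh}.

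\medskip\noindent\textbf{Leaders facing a learning follower.} Time-scale separation is a standard sufficient condition for convergence in Stackelberg games \cite{Fiez}. Lower bounds against a follower that uses fictitious play appear in \cite{ADY}. Theorem~\ref{th:steer} combines Chebyshev acceleration \cite{GV} with the idea of input shaping from control \cite{SS}.

\section{Proof Sketch of Theorem~\ref{th:sched}}
\noindent\textbf{Step 1: a chain with separated scales.} Lemma~\ref{le:chain} gives a function of $n$ coordinates whose gradient is large until the last coordinate has moved. Coordinate $j$ feels no force until coordinate $j-1$ has moved.

\medskip\noindent\textbf{Step 2: embedding the chain.} The coarse scales of this function go into $f$, and the fine scales go into $g$. The chain then has $n=\Theta(\kappa^3/\epsilon)$ links (Lemma~\ref{le:inst}).

\medskip\noindent\textbf{Step 3: delaying each link twice.} The variable $x_j$ acts on one arc of a cycle with $\Theta(\sqrt\kappa)$ vertices, and the chain reads the opposite arc. GD on the cycle is a diffusion, which needs $\tW(\kappa)$ steps to cross it (Lemma~\ref{le:delay}). For each link, the adjoint variable must cross in one direction, and then the inner variable must cross in the other.

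\section{Proof of Theorem~\ref{th:upper}}
Assumption~\ref{as:G} implies that $\|G_y^{-1}\|\le1/\mu$ and that $y^*$ is $\kappa$-Lipschitz. Hence $\|v^*\|\le M/\mu$. For any $x,y,x'$, with $\varrho=\|(x,y)-(x',y^*(x'))\|$, it follows that
\begin{equation}\label{eq:resid}
\begin{split}
\|\nabla_yf(x,y)-G_y(x,y)^\top v^*(x')\|&\le\Lambda\varrho,\\
\|\nabla_xf(x,y)-G_x(x,y)^\top v^*(x')-\nabla\Phi(x')\|&\le\Lambda\varrho.
\end{split}
\end{equation}
Taking $y=y^*(x)$ shows that $v^*$ is $(2\kappa\Lambda/\mu)$-Lipschitz, and then that $\nabla\Phi$ is $L_\Phi$-Lipschitz.

Let $e_k=\|y_k-y^*(x_k)\|$, $r_k=\|v_k-v^*(x_k)\|$ and $s_k=\|x_k-x_{k-1}\|$, with $s_0=0$, $e_{-1}=R$ and $r_{-1}=M/\mu$. Put $a=(1-1/\kappa)^N$ and $b=(1-1/\kappa)^Q$. Then $a/(1-a)\le A:=\kappa/N$ and $b/(1-b)\le B:=\kappa/Q$. Contraction and \eqref{eq:resid} give
\begin{gather}
e_k\le a(e_{k-1}+\kappa s_k),\qquad
r_k\le b\Big(r_{k-1}+\frac{2\kappa\Lambda}{\mu}s_k\Big)+(1-b)\frac\Lambda\mu e_k,\label{eq:rec}\\
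\|d_k-\nabla\Phi(x_k)\|\le\Lambda e_k+Lr_k.\label{eq:err}
\end{gather}
Let $(e',r')$ solve \eqref{eq:rec} with equality, with $s\equiv0$ and the given initial values. Let $(e'',r'')$ solve it with equality, with the true $s$ and zero initial values. Then $e\le e'+e''$ and $r\le r'+r''$. Write $\|\cdot\|_2$ for the $\ell_2$ norm over $0\le k<K$.

\medskip\noindent\textbf{Error caused by the motion of $x$.} Young's convolution inequality gives $\|e''\|_2\le\kappa A\|s\|_2$ and $\|r''\|_2\le(\kappa\Lambda/\mu)(A+2B)\|s\|_2$. Since $\|s\|_2\le\beta\|d\|_2$,
\begin{equation}\label{eq:move}
\|\Lambda e''+Lr''\|_2\le\tfrac12L_\Phi(A+B)\beta\|d\|_2=\tfrac12(1-\beta L_\Phi)\|d\|_2.
\end{equation}

\noindent\textbf{Error caused by the initialization.} We have $e_k'\le R$, $\sum_{k\ge0}e_k'\le AR$ and $\sum_{k\ge0}r_k'\le(BM+\Lambda AR)/\mu$. The adjoint update also satisfies
\[
\|v_k\|\le b\|v_{k-1}\|+(1-b)(M+Le_k)/\mu.
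\]
As $L\le\Lambda$, this yields $\|v_k\|\le(M+LR)/\mu+r_k''$. Therefore $r_k\le r_k''+m_k$, where $m_k=\min\{r_k',(2M+LR)/\mu\}$. Bounding the square of a minimum by the product of its arguments gives
\begin{equation}\label{eq:init}
\|\Lambda e'+Lm\|_2^2\le2\Lambda^2AR^2+2\kappa^2(2M+LR)(BM+\Lambda AR)\le\tau C_0/2.
\end{equation}

\noindent\textbf{Descent.} By \eqref{eq:err}--\eqref{eq:init}, $\sum_k\|d_k-\nabla\Phi(x_k)\|^2\le(1-\beta L_\Phi)\|d\|_2^2+\tau C_0$. Smoothness gives
\[
\Phi(x_{k+1})\le\Phi(x_k)-\frac\beta2\Big(\|\nabla\Phi(x_k)\|^2+(1-\beta L_\Phi)\|d_k\|^2-\|d_k-\nabla\Phi(x_k)\|^2\Big).
\]
Summing over $k$ yields $\sum_k\|\nabla\Phi(x_k)\|^2\le2\Delta/\beta+\tau C_0$.\qed

\section{Construction of the Hard Problem}
In this section $C$ denotes an absolute constant that may change from line to line. Derivatives are measured in operator norm.

\subsection{The binary search chain}
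The chain has two copies $z,\zeta$ of its variables. They are distinct only in the proof of Theorem~\ref{th:contr}. A bar denotes restriction to the diagonal, as in $\bar F(z)=F(z,z)$.

\begin{lemma}\label{le:chain}
Let $n=2^h$ with $h\ge1$. There are smooth functions $F_0,\dots,F_{h+1}$ of $(z,\zeta)\in\R^n\times\R^n$, with sum $F$, that have the following properties.
\begin{enumerate}
\item[(a)] For $\ell\le h$,
\[
|F_\ell|\le C2^\ell,\quad\|\nabla F_\ell\|\le C2^{\ell/4},\quad\|\nabla^2F_\ell\|\le C2^{-\ell/2},\quad\|\nabla^3F_\ell\|\le C2^{-3\ell/4}.
\]
The bounds on the first and second derivatives also hold for $\ell=h+1$.
\item[(b)] For every $\ell$, $\partial_{z_j}F_\ell=0$ wherever $|z_j|<1/2$. Only $F_0$ depends on $\zeta$. For $j\ge2$, $\partial_{\zeta_j}F_0=0$ wherever $|z_{j-1}|<1/2$.
\item[(c)] We have $\bar F\le68n$ and $\bar F(0)\ge0$. Moreover, $\|\nabla\bar F(z)\|\ge1/2$ whenever $z_n\le1$.
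\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Fix a smooth $\vartheta$ with $\vartheta=0$ on $(-\infty,1/2]$, $0\le\vartheta'\le1$, and $\vartheta'=1$ on $[1,\infty)$. Let $\varphi(t)=\vartheta(t)-\vartheta(t-4)$. This function is nondecreasing, takes values in $[0,4]$, vanishes for $t\le1/2$, has slope $1$ on $[1,4]$, and is constant for $t\ge5$. Put
\[
\sigma_\ell=2^{3\ell/4},\qquad B_0=4,\qquad B_\ell=2B_{\ell-1}+12\sigma_\ell.
\]
Then $B_\ell\le2^\ell(4+12\sum_{k\ge1}2^{-k/4})\le68\cdot2^\ell$.

Consider the binary tree of dyadic intervals $I\subset[n]=\{1,\dots,n\}$. An interval of length $2^\ell$ has level $\ell$. Define
\[
P_I=\Big(\sum_{k\in I}\vartheta(-z_k)^2\Big)^{1/2}.
\]
For a leaf, let $E_{\{j\}}=A_{\{j\}}=\varphi(3+\zeta_j/2)$. For an interval $I$ of level $\ell\ge1$, let $I^-$ and $I^+$ be its left and right halves, with last indices $i$ and $j$. With $\sigma=\sigma_\ell$ and $t=z_i/\sigma$, define
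\begin{align*}
A_I&=\sigma\varphi(z_j/\sigma)+\sigma\varphi(t)+\sigma\big(4-\varphi(P_I/\sigma)\big)+B_{\ell-1}(1-\chi(t)),\\
E_I&=A_I+\chi(t)E_{I^-}+(1-\chi(t-2))E_{I^+}.
\end{align*}
We call $\chi(t)$ the left gate and $1-\chi(t-2)$ the right gate. Unrolling the recursion gives $E_{[n]}=\sum_I\Pi_IA_I$, where $\Pi_I$ is the product of the gates on the path from the root to $I$. Set
\[
F_\ell=\sum_{|I|=2^\ell}\Pi_IA_I\quad(\ell\le h),\qquad F_{h+1}=-\sigma_h\vartheta(P_{[n]}/\sigma_h).
\]
These functions are smooth, because $\varphi$ and $\vartheta$ vanish near $0$.

\medskip\noindent\emph{Proof of (a).} The two gates of a node have disjoint closed supports. Hence so do the weights $\Pi_I$ of one level, and it suffices to bound a single product $\Pi_IA_I$. Let $I$ have level $\ell$ and put $\sigma=\sigma_\ell$. Gates take values in $[0,1]$, so the Leibniz rule gives
\[
\|\nabla^k\Pi_I\|\le\Big(\sum_{\ell'>\ell}C/\sigma_{\ell'}\Big)^k\le C\sigma^{-k},\qquad1\le k\le3.
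\]
Every term of $A_I$ that does not involve $P_I$ has $k$th derivative at most $C2^\ell\sigma^{-k}$ for $0\le k\le3$.

For the remaining term, note that $P_I^2$ is a separable sum and $\vartheta''$ has compact support. Thus $\|\nabla P_I^2\|\le2P_I$ and $\|\nabla^2P_I^2\|,\|\nabla^3P_I^2\|\le C$. The function $\varphi(P_I/\sigma)$ is a fixed smooth function of $P_I^2/\sigma^2$, and it is constant where $P_I\ge5\sigma$. The first three derivatives of $\sigma\varphi(P_I/\sigma)$ are therefore at most $C$, $C/\sigma$ and $C/\sigma$.

Together these estimates give $\|\nabla^kF_\ell\|\le C2^\ell\sigma^{-k}$ for $k\le2$ and $\|\nabla^3F_\ell\|\le C/\sigma$, as claimed. For $F_{h+1}$, use $\|\nabla P_I\|\le1$ and $\|\nabla^2P_I\|\le C/P_I$.

\medskip\noindent\emph{Proof of (b).} The variable $z_j$ enters only through $\varphi(z_j/\sigma)$, $\chi(z_j/\sigma)$, $\chi(z_j/\sigma-2)$ and $\vartheta(-z_j)$, with $\sigma\ge1$. All of these are constant for $|z_j|<1/2$. The variable $\zeta_j$ enters only through the leaf $\{j\}$. At the lowest common ancestor of the leaves $j-1$ and $j$, the left half ends at $j-1$. Hence $\Pi_{\{j\}}$ contains a right gate in $z_{j-1}$, which vanishes for $z_{j-1}\le3$.

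\medskip\noindent\emph{Proof of (c).} We first show by induction that $\bar E_I$ takes values in $[0,B_\ell]$ and is nondecreasing in every coordinate. This is clear for leaves. Otherwise $\bar E_I$ is the sum of five terms, namely the first three terms of $A_I$ and
\[
B_{\ell-1}-\chi(t)(B_{\ell-1}-\bar E_{I^-}),\qquad(1-\chi(t-2))\bar E_{I^+}.
\]
Each of the five is nondecreasing. The first three lie in $[0,4\sigma]$ and the last two lie in $[0,B_{\ell-1}]$. This completes the induction. Since $F_{h+1}\le0$ and $F_{h+1}(0)=0$, the bounds on the values of $\bar F$ follow.

The gradients of the five terms have nonnegative entries, so $\|\nabla\bar E_I\|$ is at least the norm of each of them. Also, $\vartheta\le1/2$ wherever $\vartheta'\ne1$, and therefore
\begin{equation}\label{eq:P}
\|\nabla P_I\|^2\ge1-\frac{2^\ell}{4P_I^2}\ge\frac34\qquad\text{if }P_I\ge\sigma_\ell.
\end{equation}
We claim that an interval $I$ of level $\ell$ with last index $j$ satisfies
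\begin{equation}\label{eq:claim}
z_j\le\sigma_{\ell+1}\ \text{ and }\ P_I\le\sigma_{\ell+1}\quad\Longrightarrow\quad\|\nabla\bar E_I(z)\|\ge1/2.
\end{equation}
For a leaf the hypothesis gives $-3<z_j<2$, where the slope is $1/2$. For $\ell\ge1$, recall that $\sigma_{\ell+1}<2\sigma$.
\begin{itemize}
\item If $z_j\ge\sigma$, the first term has slope $1$.
\item If $1\le t\le4$, the second term has slope $1$.
\item If $P_I\ge\sigma$, the third term has gradient norm at least $\sqrt3/2$, by \eqref{eq:P}.
\item Otherwise $z_j<\sigma$, $P_I<\sigma$, and either $t<1$ or $t>4$. If $t<1$, the fourth term equals $\bar E_{I^-}$ near $z$. If $t>4$, the fifth term equals $\bar E_{I^+}$ near $z$. In both cases that half satisfies the hypothesis of \eqref{eq:claim}, and induction applies.
\end{itemize}
Finally, $F_{h+1}$ is nondecreasing as well. If $P_{[n]}\ge\sigma_h$, its gradient has norm at least $\sqrt3/2$. Otherwise \eqref{eq:claim} applies to the root.
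\end{proof}

\subsection{Scaling}\label{sec:scale}
Each hard problem has a gain $\gamma\in[\kappa/64,\kappa/8]$, specified below. Let $\delta\le1/4$ be a sufficiently small absolute constant, and put
\[
\Gamma=\delta\Lambda,\qquad a=\frac{2\Gamma}{M},\qquad\lambda=\frac{4\sqrt\epsilon}{\Gamma\gamma},\qquad r=\frac\Lambda L,\qquad\ell_0=2\lfloor\log_2r\rfloor.
\]
Let $n$ be the largest power of two not exceeding $\Delta/(68\Gamma\lambda^2)$. Then $n=\Theta(L_\Phi\Delta/\epsilon)$ with absolute constants. We require
\begin{equation}\label{eq:small}
n\ge2r^2,\qquad\lambda\le R,\qquad a\lambda(r^2+n^{1/4})\le\delta.
\end{equation}
Since $a,r=\Theta(\kappa)$, $\lambda=\Theta(\sqrt\epsilon/\kappa^2)$ and $n=\Theta(\kappa^3/\epsilon)$, these conditions hold for $\epsilon\le c_0\kappa^{-2}$.

Split $F$ into its fine part $F_<=\sum_{\ell<\ell_0}F_\ell$ and its coarse part $F_\ge=F-F_<$. We have $r^2/4<2^{\ell_0}\le r^2<n$, so Lemma~\ref{le:chain}(a) gives
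\begin{equation}\label{eq:split}
|F_<|,\|\nabla F_<\|\le Cr^2,\quad\|\nabla^2F_<\|,\|\nabla^3F_<\|\le C,\quad\|\nabla F_\ge\|\le Cn^{1/4},\quad\|\nabla^2F_\ge\|\le\frac Cr.
\end{equation}
If $\ell_0=0$, then $F_<=0$ and $\Gamma\le2\delta L$. If $\ell_0>0$, then $\Lambda\le2\rho M/\mu$ and hence $\mu a\le4\delta\rho$.

In both hard problems, $y$ has a distinguished scalar coordinate $w$. The vectors $\lambda z$ and $\lambda\zeta$ are linear functions, of norm at most $1$, of the other coordinates of $y$. The outer function is
\begin{equation}\label{eq:f}
f(x,y)=-\frac M2w-\Gamma\lambda^2F_\ge(z,\zeta).
\end{equation}
By \eqref{eq:small} and \eqref{eq:split}, $\|\nabla f\|\le M/2+C\delta M\le M$ and $\|\nabla^2f\|\le C\delta L\le L$.

\subsection{The strongly convex inner problem}
Let $m=\lfloor\sqrt\kappa/16\rfloor\ge\sqrt\kappa/32$. Let $A_{\rm cyc}$ be the Laplacian of the cycle on $4m$ vertices, and put
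\[
H=2\mu I+\frac L{16}A_{\rm cyc}.
\]
The spectrum of $H$ lies in $[2\mu,2\mu+L/4]$. Let $b$ and $c$ be the indicator vectors of $\{1,\dots,m\}$ and $\{2m+1,\dots,3m\}$, normalized to unit length. Define $\gamma=\frac L4c^\top H^{-1}b$, so that $\gamma\le\kappa/8$.

Both $b$ and $c$ have inner product $1/2$ with the constant unit vector. The nonzero eigenvalues of $A_{\rm cyc}$ are at least $4\sin^2\frac{\pi}{4m}\ge m^{-2}$. Hence
\[
c^\top H^{-1}b\ge\frac1{8\mu}-\frac{16m^2}{L}\ge\frac1{16\mu},
\]
which gives $\gamma\ge\kappa/64$.

Let $U\in\R^{p\times n}$ have orthonormal columns $u_1,\dots,u_n$. Write $y=(Y,w)$ with $Y\in\R^{p\times4m}$, and set $z=\zeta=U^\top Yc/\lambda$. With $\psi(t)=t\chi(|t|)$ and $\tau_\ell=2^{2\ell/3}$, define
\begin{align*}
\Xi(\omega,z)&=\sum_{\ell<\ell_0}\tau_\ell\,\psi(\omega/\tau_\ell)\,\bar F_\ell(z),\\
g_1(y)&=-2\mu a\lambda^3\,\Xi(w/\lambda,z)+\mu a^2\lambda^4\bar F_<(z)^2,\\
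g(x,y)&=\tfrac12\operatorname{tr}(YHY^\top)-\tfrac L4x^\top Yb+\mu w^2+g_1(y).
\end{align*}

\begin{lemma}\label{le:inst}
The problem $(f,g)$ belongs to $\cS$. It satisfies $\nabla_y^2g\preceq\frac L2I$ and $\|\nabla g_1\|\le\mu\lambda/4$. No point $x$ with $|\langle u_n,x\rangle|\le\lambda/\kappa$ is $\epsilon$-stationary.
\end{lemma}
\begin{proof}
Consider a third derivative of the $\ell$th summand of $\Xi$ that contains $0$, $1$, $2$ or $3$ derivatives in $\omega$. By Lemma~\ref{le:chain}(a), its norm is at most $C$ times
\[
2^{-\ell/12},\qquad2^{-\ell/2},\qquad2^{-5\ell/12},\qquad2^{-\ell/3},
\]
respectively. These bounds are summable, so $\|\nabla^3\Xi\|\le C$. The first and second derivatives of the summand are at most $C2^\ell$, so $\|\nabla\Xi\|,\|\nabla^2\Xi\|\le Cr^2$. By \eqref{eq:split}, the first two derivatives of $\bar F_<^2$ are at most $Cr^4$, and its third derivative is at most $Cr^2$.

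If $\ell_0=0$, then $g_1=0$. Otherwise $a\lambda r^2\le\delta$ and $\mu a\le4\delta\rho$ give
\[
\|\nabla g_1\|\le C\delta\mu\lambda\le\mu\lambda/4,\qquad
\|\nabla^2g_1\|\le C\delta\mu\le\mu,\qquad
\|\nabla^3g_1\|\le C\mu a\le\rho.
\]
Hence $\mu I\preceq\nabla_y^2g\preceq(3\mu+L/4)I$ and $\|\nabla^2g\|\le3\mu+L/2\le L$. Assumption~\ref{as:g} follows.

For $|w|\le\lambda$ we have $\Xi=(w/\lambda)\bar F_<$, and so $\mu w^2+g_1=\mu(w-a\lambda^2\bar F_<(z))^2$. Moreover, $|a\lambda^2\bar F_<|\le C\delta\lambda<\lambda$. Thus $\nabla_yg$ vanishes at
\[
Y^*=\tfrac L4xb^\top H^{-1},\qquad w^*=a\lambda^2\bar F_<(z^*),\qquad\text{where }z^*=\gamma U^\top x/\lambda.
\]
In particular $\|y^*(0)\|\le\lambda\le R$. Substituting into \eqref{eq:f} yields
\begin{equation}\label{eq:Phi}
\Phi(x)=-\Gamma\lambda^2\bar F(\gamma U^\top x/\lambda).
\end{equation}
By Lemma~\ref{le:chain}(c), $\Phi(0)-\inf\Phi\le68n\Gamma\lambda^2\le\Delta$. If $|\langle u_n,x\rangle|\le\lambda/\kappa$, then $z_n^*\le1/8$, and hence $\|\nabla\Phi(x)\|\ge\Gamma\lambda\gamma/2=2\sqrt\epsilon$.
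\end{proof}

Given $W\ge1$, define the delay $D$ by
\[
Z=3+\frac{\kappa^2(W+LW^2)}{\lambda},\qquad D=1+\max\Big\{m,\Big\lfloor\frac{\kappa}{2048\ln Z}\Big\rfloor\Big\}.
\]
Then $D\le\kappa$ and $D=\Omega(\kappa/\cL_W)$. The problem itself does not depend on $W$.

\begin{lemma}\label{le:delay}
(a) Let $\Pi$ be a product of fewer than $D$ matrices $I-\alpha_iH$ with $\alpha_i\in[0,2/L]$. Then $|c^\top\Pi b|=|b^\top\Pi c|\le2/Z$.

(b) Consider iterates \eqref{eq:follower} with $\|x_s\|\le W$ for all $s$. Let $t_0\ge0$ and $t<t_0+D$. If $|\langle u_j,x_s\rangle|\le\lambda/\kappa$ for all $1\le s\le\min\{t,t_0\}$, then $|z_j(y_t)|<1/2$.
\end{lemma}
\begin{proof}
(a) The factors are symmetric and commute, which gives the equality. Each factor is entrywise nonnegative and entrywise at most $I-\frac{\alpha_iL}{16}A_{\rm cyc}$. The latter is the transition matrix of a lazy symmetric random walk on the cycle. The supports of $b$ and $c$ are at distance $m+1$. If there are $k$ factors, then $c^\top\Pi b$ is at most the probability that a sum of $k$ independent symmetric steps in $\{-1,0,1\}$ exceeds $m$ in absolute value. This probability is $0$ for $k\le m$. Otherwise Hoeffding's inequality bounds it by $2e^{-m^2/(2k)}\le2e^{-\kappa/(2048k)}\le2/Z$.

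(b) We use induction on $t$. The functions $f$ and $g_1$ depend on $Y$ only through $Yc$. Hence step $s$ acts on $\xi=Y^\top u_j$ by
\[
\xi\mapsto(I-\alpha H)\xi+\tfrac{\alpha L}4\langle u_j,x_s\rangle b+\alpha\nu c
\]
for some scalar $\nu$. By the induction hypothesis, the starting point of the step has $|z_j|<1/2$. There $g_1$ contributes at most $\mu\lambda/4$ to $|\nu|$. By Lemma~\ref{le:chain}(b), $\theta f$ contributes only through $F_0$, and hence only if $\ell_0=0$. In that case it contributes at most $C\Gamma\lambda/\kappa\le\mu\lambda/4$. Thus $|\nu|\le\mu\lambda/2$.

Unroll the recursion along the steps that lead from $y_0$ to $y_t$. The terms $\alpha\nu c$, together with the inputs from steps $s\le t_0$, have norm at most $\frac34\alpha\mu\lambda$ per step. Since $\|I-\alpha H\|\le1-2\alpha\mu$, their total contribution to $\xi$ has norm at most $3\lambda/8$. Fewer than $D$ inputs remain, and each is followed by fewer than $D$ factors. By (a), they contribute at most $D\cdot\frac W2\cdot\frac2Z<\lambda/8$ to $|c^\top\xi|$. Therefore $|z_j|=|c^\top\xi|/\lambda<1/2$.
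\end{proof}

\section{Proofs of Theorem~\ref{th:sched} and Corollary~\ref{co:lower}}
Take $p=n$ and $U=I$. In this section $x_j$ and $d_j$ denote coordinates. For an adjoint vector $v$, let $v^{(j)}\in\R^{4m}$ be the $j$th row of its $Y$-block. Every vector $d$ in Definition~\ref{def:sched} has $d_j=\frac L4b^\top v^{(j)}$. An adjoint step acts by
\[
v^{(j)}\mapsto(I-\eta H)v^{(j)}+\nu c.
\]
Here $|\nu|\le2W$, because adjoint vectors have norm at most $W$. Suppose that $j\ge2$ and that the step is taken at a point $y$ with $|z_{j-1}|,|z_j|<1/2$. By Lemma~\ref{le:chain}(b), $f$ and $g_1$ do not depend on row $j$ of $Y$ near this point, so $\nu=0$.

\medskip\noindent\textbf{Inner and outer steps.} Let $t_j$ be the index of the first inner step whose result has $|z_j|\ge1/2$, and let $t_0=0$. Fix $j\ge2$. We claim that before inner step $t_{j-1}$, all generated vectors satisfy $v^{(j)}=0$, $x_j=0$ and $|z_j|<1/2$. Adjoint steps preserve this because $\nu=0$. Outer steps preserve it because $d_j=0$. Inner steps preserve it by Lemma~\ref{le:delay}(b).

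Thus the first $t_{j-1}$ inner steps use $x_j=0$, and Lemma~\ref{le:delay}(b) gives $t_j\ge t_{j-1}+D$. This also holds for $j=1$. By the same lemma, an outer step that makes $x_j\ne0$ must occur between inner steps $t_{j-1}$ and $t_j$. An $\epsilon$-stationary point has $x_n\ne0$, so it is generated after inner step $t_{n-1}$. It therefore requires at least $(n-1)D$ inner steps and $n$ outer steps.

\medskip\noindent\textbf{Adjoint steps.} We claim that all vectors generated before adjoint step number $jD$ satisfy $|x_j|\le\lambda/\kappa$ and $|z_j|<1/2$. We use induction on $j$ and, for fixed $j$, on the number of operations.

By the two induction hypotheses, the first $(j-1)D$ adjoint steps have $\nu=0$ in row $j$, so they produce $v^{(j)}=0$. Fewer than $D$ further adjoint steps occur before step $jD$. By Lemma~\ref{le:delay}(a), every available $v$ then has $|b^\top v^{(j)}|\le D\cdot2W\cdot2/Z$. Hence an outer step produces
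\[
|x_j|\le W\cdot\frac L4\cdot\frac{4\kappa W}{Z}\le\frac\lambda\kappa.
\]
An inner step produces $|z_j|<1/2$ by Lemma~\ref{le:delay}(b), since all its predecessors used $|x_j|\le\lambda/\kappa$. This proves the claim.

By Lemma~\ref{le:inst}, at least $nD$ adjoint steps are needed. Since $n=\Theta(\kappa^3/\epsilon)$ and $D=\Omega(\kappa/\cL_W)$, Theorem~\ref{th:sched} follows.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{co:lower}.} The claims are immediate if AID-BiO performs at least $\kappa n$ iterations, or if ITD-BiO performs at least $\kappa n$ inner steps. Assume otherwise. On our problem $\nabla_xf=0$, $\|\nabla_yf\|\le M$ and $\mu I\preceq\nabla_y^2g\preceq\frac L2I$. So adjoint vectors have norm at most $M/\mu$ in AID-BiO and at most $M$ in ITD-BiO. Every outer iterate is a combination of the vectors $d$ whose coefficients have polynomially bounded absolute sum. The run is thus a $W$-schedule with $W$ polynomial in $\kappa/\epsilon$.

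Now $\Gc$ is at least the number of inner steps, and $\MV$ is at least the number of adjoint steps. For $K$ iterations of AID-BiO with fixed loop sizes, the three counts in Theorem~\ref{th:sched} are $KN$, $KQ$ and $K$.\qed

\section{Proof of Theorem~\ref{th:leader}}
Let $T=(n-1)D$ and $p\ge n+10n^2T(\kappa W/\lambda)^2$. Draw $U$ uniformly at random, and fix the random seed of the leader. For $1\le j<n$, let $U^{(j)}$ be $U$ with its columns after the $j$th replaced by zero. The corresponding problem is still in $\cS$, since that part of Lemma~\ref{le:inst} uses only $\|U\|\le1$. Let $x_t^{(j)}$ be the points that the leader plays on it. They depend only on $u_1,\dots,u_j$.

Given these columns, each $u_k$ with $k>j$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\langle u_k,x_t^{(j)}\rangle^2\le W^2/(p-n)$. By Markov's inequality and a union bound, with probability at least $9/10$,
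\begin{equation}\label{eq:good}
|\langle u_k,x_t^{(j)}\rangle|\le\lambda/\kappa\qquad\text{for all }j<k\le n\text{ and }t\le T.
\end{equation}
Assume \eqref{eq:good}. We prove by induction on $t\le T$ that the run on $U$ satisfies
\[
\text{(i) }x_t=x_t^{(j)}\text{ whenever }j<n\text{ and }t\le jD,\qquad
\text{(ii) }|z_j(y_t)|<1/2\text{ whenever }t<jD.
\]
Statement (ii) is clear for $t=0$. For (i), all earlier iterates satisfy $|z_k|<1/2$ for every $k\ge j$, by (ii). On the open convex set defined by these inequalities, Lemma~\ref{le:chain}(b) shows that no $\bar F_\ell$ depends on $z_{j+1},\dots,z_n$. So the problems given by $U$ and $U^{(j)}$ coincide there, for all $x$. The two runs have therefore received the same information, and they choose the same $x_t$.

For (ii), statement (i) and \eqref{eq:good} give $|\langle u_j,x_s\rangle|\le\lambda/\kappa$ for $s\le\min\{t,(j-1)D\}$. Now apply Lemma~\ref{le:delay}(b) with $t_0=(j-1)D$.

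Taking $j=n-1$ in (i) gives $|\langle u_n,x_t\rangle|\le\lambda/\kappa$ for all $t\le T$. By Lemma~\ref{le:inst}, none of these points is $\epsilon$-stationary. Averaging over the seed yields a fixed $U$ for which this happens with probability at least $9/10$.\qed

\section{Proof of Theorem~\ref{th:steer}}
Notation in this section is independent of the hard problem. Put
\[
q=1-\frac1\kappa,\quad s=\frac{\sqrt\epsilon}{4L_\Phi},\quad
k=\Big\lfloor\min\Big\{\sqrt\kappa,\ \frac16\ln\frac{L\Lambda}{\rho\sqrt\epsilon}\Big\}\Big\rfloor,\quad
B=\Big\lceil\frac{4\kappa\ln^2(8k)}{k^2}\Big\rceil,\quad T=kB.
\]
For small $c_0$ we have $k\ge10$. Then $B\le\kappa+1$, $q^{-B}\le3$, and $\kappa/k\le T=O(\kappa k^{-1}\ln^2k)$.

\medskip\noindent\textbf{The steering polynomial.} Let $C_k$ be the Chebyshev polynomial of degree $k$, and define
\[
P(\xi)=\frac{C_k(\xi^B/q^B)}{C_k(q^{-B})},\qquad\frac{1-P(\xi)}{1-\xi}=\sum_{i=0}^{T-1}h_i\xi^i.
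\]
For $t\in[0,1]$ we have $C_k(1+t)\ge\frac12(1+\sqrt t)^k\ge\frac12e^{k\sqrt t/2}$. Since $q^{-B}\ge1+B/\kappa$, taking $t=4\ln^2(8k)/k^2$ gives $|P|\le1/(4k)$ on $[0,q]$.

By the three-term recurrence, the coefficients of $C_k$ have absolute sum at most $3^k$. Each $h_i$ is the sum of the coefficients of $P$ of degree greater than $i$. Hence $|h_i|\le V:=9^k$. The choice of $k$ gives $kV^2\le e^{6k}\le L\Lambda/(\rho\sqrt\epsilon)$, which is equivalent to
\begin{equation}\label{eq:V}
4\rho\kappa^2V^2s/L\le1/(4k).
\end{equation}

\noindent\textbf{The algorithm.} The leader keeps a reference point $\bar x$, initially $0$, and maintains $\|y-y^*(\bar x)\|\le\kappa s$ at the start of each epoch. Playing $x=0$ for $O(\kappa\ln(\kappa/\epsilon))$ rounds establishes this. At the start of an epoch it computes
\[
d=\nabla_xf-G_x^\top G_y^{-1}\nabla_yf\qquad\text{at }(\bar x,y).
\]
By \eqref{eq:resid}, $\|d-\nabla\Phi(\bar x)\|\le(1+\kappa)\Lambda\kappa s\le\sqrt\epsilon/8$. If $\|d\|\le\frac78\sqrt\epsilon$, the leader plays the $\epsilon$-stationary point $\bar x$ and stops. Otherwise it sets $u=-sd/\|d\|$, plays
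\[
x_t=\bar x+h_{T-t}u,\qquad t=1,\dots,T,
\]
and replaces $\bar x$ by $\bar x+u$. Smoothness gives $\Phi(\bar x+u)\le\Phi(\bar x)-s\sqrt\epsilon/2$. There are thus at most $8L_\Phi\Delta/\epsilon$ such epochs. All points played have norm at most $2\Delta/\sqrt\epsilon+Vs=O(\epsilon^{-1/2})$. For $W$ of this order we have $k=\Theta(\cL_W)$, so the number of rounds is as claimed.

\medskip\noindent\textbf{The invariant is preserved.} Index the inner iterates of the epoch by $0,\dots,T$, and let $e_t=y_t-y^*(\bar x)$. Contraction gives $\|e_t\|\le q\|e_{t-1}\|+Vs$, and hence $\|e_t\|\le\kappa Vs$. Evaluate $A=I-G_y/L$ and $J=-G_y^{-1}G_x$ at $(\bar x,y^*(\bar x))$. The matrix $A$ is symmetric with spectrum in $[0,q]$, and $\|J\|\le\kappa$. Taylor expansion of $G$ gives
\[
e_t=Ae_{t-1}+h_{T-t}(I-A)Ju+\varrho_t,\qquad\|\varrho_t\|\le2\rho\kappa^2V^2s^2/L.
\]
Expanding $G(\bar x+u,y^*(\bar x+u))=0$ in the same way gives $\|y^*(\bar x+u)-y^*(\bar x)-Ju\|\le2\rho\kappa^3s^2/L$. Unrolling the recursion yields
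\[
e_T=A^Te_0+(I-P(A))Ju+\sum_{t=1}^TA^{T-t}\varrho_t,
\]
where $A^T$ is the $T$th power of $A$. Using \eqref{eq:V}, we conclude that
\[
\|y_T-y^*(\bar x+u)\|\le\kappa s\Big(q^T+\frac1{4k}+\frac{4\rho\kappa^2V^2s}{L}\Big)\le\kappa s\Big(e^{-1/k}+\frac1{2k}\Big)\le\kappa s.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{th:contr}}
\noindent\textbf{The problem.} We replace each cycle by two directed paths. Let $m=\lfloor\kappa/12\rfloor\ge\kappa/16$ and $q=1-2/\kappa$. Let $S$ be the shift on $\R^{3m}$ that moves position $i$ to position $i+1$ and discards the last position. Let $b$ and $c$ be the normalized indicators of the first $m$ and the last $m$ positions. Since $q^{3m}\ge1/2$,
\[
\gamma:=\tfrac12c^\top(I-qS)^{-1}b\in[m/4,m/2]\subset[\kappa/64,\kappa/8].
\]
Use the parameters of Section~\ref{sec:scale} with this gain. Let $x\in\R^n$, and let $y$ consist of $w$ and of vectors $\xi_j,\xi_j'\in\R^{3m}$ for $1\le j\le n$. Set $\zeta_j=c^\top\xi_j/\lambda$ and $z_j=c^\top\xi_j'/\lambda$. Take $f$ from \eqref{eq:f} and $G=L(y-\Psi(x,y))$, where $\Psi$ acts by
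\[
\xi_j\mapsto qS\xi_j+\tfrac12x_jb,\qquad
\xi_j'\mapsto qS\xi_j'+\tfrac12x_jb,\qquad
w\mapsto qw+(1-q)a\lambda^2F_<(z,\zeta).
\]
By \eqref{eq:small} and \eqref{eq:split}, $\|\Psi_y\|\le q+C\delta/\kappa\le1-1/\kappa$. The Jacobian $G_x$ is constant with norm $L/\sqrt2$, and $G_y$ has Lipschitz constant at most $2\mu a\sup\|\nabla^2F_<\|\le\rho$. At the fixed point, $z=\zeta=\gamma x/\lambda$ and $w=a\lambda^2\bar F_<(z)$. So \eqref{eq:Phi} holds with $U=I$. As in Lemma~\ref{le:inst}, the problem belongs to $\cC$, and no point with $x_n=0$ is $\epsilon$-stationary.

\medskip\noindent\textbf{Zero-respecting algorithms.} We may regard the oracle answers as $\Psi$, $(\Psi_x^\top v,\Psi_y^\top v)$ and $(f,\nabla f)$. Call a coordinate of $x$ or $y$ \emph{revealed} once it has been nonzero in an answer. Suppose first that all queried vectors $x,y,v$, and the output, are supported on revealed coordinates. Lemma~\ref{le:chain}(b) has three consequences for each $j$.
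\begin{enumerate}
\item If $j\ge2$, no coordinate of $x_j,\xi_j,\xi_j'$ is revealed before some query has $z_{j-1}\ne0$.
\item While $x_j$ is unrevealed, so is all of $\xi_j'$. Hence $x_j$ can be revealed only by an adjoint call whose vector $v$ is nonzero in one of the first $m$ positions of $\xi_j$. Derivatives in $\zeta_j$ reveal only positions above $2m$. Apart from these, a forward call does not lower the lowest revealed position of $\xi_j$, and an adjoint call lowers it by at most one. So at least $m$ adjoint calls are made from the time that $\xi_j$ is first touched until $x_j$ is revealed.
\item Until a position above $2m$ of $\xi_j'$ is revealed, every query has $z_j=0$, and all derivatives in $z_j$ vanish. During this time only forward calls raise the highest revealed position of $\xi_j'$. Each raises it to at most $m$, or by at most one. So at least $m$ forward calls are made after $x_j$ is revealed and before a query has $z_j\ne0$.
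\end{enumerate}
These periods follow one another for $j=1,2,\dots$. Therefore $x_n$ is revealed only after at least $(n-1)m$ calls of each kind.

\medskip\noindent\textbf{Deterministic algorithms.} We use the resisting oracle argument of \cite{NY,CDHS}. For matrices $U,V$ with orthonormal columns, replace $f$ and $\Psi$ by $f(U^\top x,V^\top y)$ and $V\Psi(U^\top x,V^\top y)$. The new problem is in $\cC$, and its objective is $\Phi(U^\top x)$. Let both ambient dimensions exceed the original ones by $2(T_1+T_2+T_3)+1$.

Choose the columns during the run. Each query is answered as if its vectors were orthogonal to all columns not yet chosen. When a coordinate first appears in an answer, choose its column orthogonal to the existing columns and to all vectors queried so far in the same space. At the end, choose the remaining columns orthogonal to these vectors and to the output. All answers are then consistent with the final problem.

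The projected queries $(U^\top x,V^\top y,V^\top v)$ and the projected output are supported on revealed coordinates. Since the output is $\epsilon$-stationary, $x_n$ must have been revealed. Hence $\min\{T_1,T_2\}\ge(n-1)m\ge c_1\kappa L_\Phi\Delta/\epsilon$.\qed

\end{document}
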